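\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title[Exact controllability for networks of GEB]{A self-stress criterion for the local exact controllability of generic networks of isotropic geometrically exact beams}
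\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{AMS subject classification. 35L50, 35R02, 93B05, 93C20, 74K10.\\
\textit{Keywords. Geometrically exact beam, networks with cycles, exact controllability, self-stress, power series expansion.}}

\begin{document}

\begin{abstract}
We consider connected networks of straight, uniform, isotropic geometrically exact beams, each with the same shear stiffness in both directions and three distinct wave speeds. The joints are rigid, and forces and moments are applied at one or several nodes. If the graph contains a cycle, the linearized system is never exactly controllable. We determine when the nonlinear system is. Assume that the beams meeting at a joint are never all parallel, and that two explicit nonresonance conditions hold, as they do for almost every choice of densities and wave speeds. Then the network is locally exactly controllable around rest, in the energy space and in a sufficiently large time, if and only if the underlying bar framework carries no nonzero signed self-stress. This is a finite-dimensional condition on the directions of the beams. It can hold with any number of cycles and a single controlled node. When it fails, the reachable set from any state has empty interior, whatever the size and duration of the controls. For the A-shaped network, we prove local exact controllability from one foot without the nonresonance conditions.
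\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\noindent\textbf{Controllability on networks with cycles.}
A vibrating network is \emph{exactly controllable} if its whole state can be brought to a prescribed value by controls acting at some of its nodes. For linear waves, cycles are a well-known obstacle, because a high-frequency wave can stay in a cycle for a long time while hardly moving the nodes. We refer to Lagnese, Leugering and Schmidt \cite{LLS} and to D\'ager and Zuazua \cite{DZ}. Exact controllability can be recovered by placing controls inside the transmission conditions \cite{AE,AEL}, or by distributing them over enough edges \cite{ADJL}. Both remedies require access to the cycles.

Another response is to ask for less. In the problem of \emph{nodal profile controllability}, introduced by Gugat, Herty and Schleper \cite{GHS}, only the trace of the solution at given nodes is prescribed. Zhuang, Leugering and Li \cite{ZLL} showed that this weaker goal is compatible with cycles.

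\medskip

\noindent\textbf{Geometrically exact beams.}
Frames and trusses usually contain many cycles. Their large motions are described by the geometrically exact beam model (GEB) of Reissner \cite{Reissner} and Simo \cite{Simo}. In the intrinsic variables of Hodges \cite{Hodges}, it becomes a first-order hyperbolic system with a quadratic nonlinearity (IGEB). Gu, Leugering and Li \cite{GLL} proved exact boundary controllability for tree-like networks of nonlinear planar Timoshenko beams. Rodriguez and Leugering \cite{RL,R} stabilized a single beam and star-shaped networks. Recently, Thys, Boyer, Chitour, Kokkonen, Marx and Moreau \cite{Thys} proved global well-posedness of a single beam in the energy space.

The work closest to ours is that of Leugering, Rodriguez and Wang \cite{LRW}. They consider an A-shaped network, which has one cycle. In view of the obstacle above they turn to nodal profiles, and they prescribe a small profile at the apex by controlling both feet. To our knowledge, exact controllability by nodal forces and moments has not been obtained for any network of such beams containing a cycle.

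\subsection{Our contributions}
We show that the geometric nonlinearity can remove the obstacle, and we identify what remains of it. All results concern straight, uniform, isotropic beams in the sense of Assumption \ref{as:beam}, and finite-energy solutions with $L^2$ controls.

\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=*]
\item For an arbitrary connected graph, under the generic Assumption \ref{as:gen}, Theorem \ref{th:main} gives a necessary and sufficient condition for local exact controllability around rest in large time: the framework must carry no nonzero \emph{signed self-stress}. For example, a rectangular building frame with generic material parameters, and with any number of storeys and bays, is locally exactly controllable from any single joint. After one panel is cross-braced, it is no longer controllable even from all the joints.

\item The A-shaped network of \cite{LRW} is locally exactly controllable in large time from one foot, without Assumption \ref{as:gen} (Theorem \ref{th:A}).

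\item These controls have size $O(\sqrt\delta)$ for data of size $\delta$. In the presence of a cycle this order is optimal, and the linearized system is not exactly controllable (Proposition \ref{prop:lin}).
\end{enumerate}

The mechanism is the following. In an isotropic beam, the extensional wave and the two bending waves share one speed, and the two shear waves share another. A vibration excited by the control turns the polarization within each group. This breaks the balance of forces that keeps a wave trapped. Torsional waves have no polarization to turn. They remain trapped when their moments, which are parallel to the beams, can balance at the nodes. This is the equilibrium equation of a pin-jointed truss.

Several tools are borrowed. The use of a nontrivial loop is Coron's return method, which is known to recover infinitely many missing directions in other models; see \cite[Chapters 6 and 9]{Coron} and, for coupled waves, \cite{Zhang}. We combine it with the power series expansion of Coron and Cr\'epeau \cite{CoCr}, and with the idea of Cerpa and Cr\'epeau \cite{CeCr} of rotating second-order terms by the free flow. The use of a regular zero of a quadratic map is as in Avakov \cite{Avakov}. Testing observability on wave packets comes from \cite{RTTT}. The bilinear estimate of Section \ref{sec:exist} goes back to Tartar and was applied to this model in \cite{Thys}. The new parts are the reduction to a three-wave coupling condition, the analysis of that condition on a general graph, and the matching obstruction.

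\subsection{Notation}
For $v=(V,W)$ and $v'=(V',W')$ in $\R^3\times\R^3$, we set
\[
[v,v']=(W\times V'+V\times W',\ W\times W').
\]
This identifies $\R^6$ with the Lie algebra of the group $\mathrm{SE}(3)$ of rigid motions. All products and pairings are extended to complex vectors multilinearly, without conjugation; norms remain Hermitian. A superscript indicates to which function a component belongs, as in $v^\varphi$ or $W^h$. We write $\widehat f(p)=\int_\R e^{-pt}f(t)\,dt$. The ring of germs of holomorphic functions of $p$ at $p=\infty$ is denoted by $\cO$.

\subsection{Outline}
Section \ref{sec:model} presents the model and the results. Section \ref{sec:exist} treats well-posedness. Section \ref{sec:quad} reduces controllability to the absence of certain modes, and Section \ref{sec:modes} shows that these modes do not exist under our hypotheses. The negative results are proved in Section \ref{sec:obs}. Section \ref{sec:conc} discusses limitations and open questions.

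\section{The model and main results}\label{sec:model}

\subsection{Dynamics of a geometrically exact beam}
Consider a beam of length $\ell$ which is straight at rest, with unit direction $d$. Let $(d,d^2,d^3)$ be a direct orthonormal basis, where $d^2,d^3$ are the principal axes of the cross section. The unknown is $y=(v,z)\in\R^{12}$. Here $v=(V,W)$ contains the linear and angular velocities, and $z=(\Phi,\Psi)$ the internal force and moment. These vectors are rotated back to the rest position of the cross section, so their coordinates in $(d,d^2,d^3)$ are the unknowns of \cite{LRW}.

\begin{assumption}\label{as:beam}
For each beam, the mass and stiffness matrices are constant and positive. In the basis $(d,d^2,d^3)$ they read
\[
\bM=\operatorname{diag}(\varrho,\varrho,\varrho,J_1,J_2,J_3),\qquad
\bK=\operatorname{diag}(A,S,S,B_1,B_2,B_3),
\]
where
\[
\frac A\varrho=\frac{B_2}{J_2}=\frac{B_3}{J_3}=c_1^2,\qquad \frac S\varrho=c_2^2,\qquad \frac{B_1}{J_1}=c_3^2,
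\]
and the speeds satisfy $c_1>c_2>0$, $c_1>c_3>0$ and $c_2\ne c_3$.
\end{assumption}

This is the usual law for a homogeneous isotropic material with equal shear correction factors. In particular, $c_1^2$ is Young's modulus divided by the density.

Let $s=(\Gamma,\Upsilon)=\bK^{-1}z$ be the strain, and define
\[
Py=(\bK^{-1}z,\ \bM v),\qquad Ey=(d\times W,\ 0,\ 0,\ d\times\Phi).
\]
On $\R^{12}$ we use the symmetric pairing and the alternating trilinear form
\[
(y,y')=v\cdot z'+z\cdot v',\qquad
\Omega(y,y',y'')=z\cdot[v',v'']+z'\cdot[v'',v]+z''\cdot[v,v'],
\]
and we define $[y',y'']$ by $(y,[y',y''])=\Omega(y,y',y'')$. The IGEB model is
\begin{equation}\label{eq:beam}
P\partial_ty=\partial_xy+Ey+[Py,y].
\end{equation}
Indeed, with $J=\operatorname{diag}(J_1,J_2,J_3)$,
\begin{equation}\label{eq:explicit}
\begin{aligned}
(\varphi,[Py,y])={}&\Phi^\varphi\cdot(\Upsilon\times V+\Gamma\times W)+\Psi^\varphi\cdot(\Upsilon\times W)\\
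&+V^\varphi\cdot(\Upsilon\times\Phi-\varrho W\times V)+W^\varphi\cdot(\Upsilon\times\Psi+\Gamma\times\Phi-W\times JW),
\end{aligned}
\end{equation}
which is the nonlinearity of \cite[Section 2.1]{LRW}. Its polarization is
\[
\beta(\varphi;h,k)=(\varphi,[Ph,k]+[Pk,h])=\Omega(\varphi,Ph,k)-\Omega(\varphi,h,Pk).
\]
For the pairing, $P$ is symmetric and $E$ is skew. Moreover $(y,Py)>0$ for real $y\ne0$. The Jacobi identity in $\R^6$ gives
\begin{equation}\label{eq:jacobi}
\Omega(Ey,y',y'')+\Omega(y,Ey',y'')+\Omega(y,y',Ey'')=0.
\end{equation}

Split $a=(V,W)\in\R^6$ into
\[
a_1=(V_\parallel,W_\perp),\qquad a_2=(V_\perp,0),\qquad a_3=(0,W_\parallel),
\]
where $\parallel$ and $\perp$ refer to $d$. The eigenvalues of $P$ are $\lambda=\pm1/c_\alpha$, $\alpha=1,2,3$. The eigenspaces are $\{(a_\alpha,\lambda\bK a_\alpha)\}$, and we denote the spectral projections by $\pi_\lambda$. We call $\alpha=1$ the \emph{fast} family, $\alpha=2$ the \emph{shear} family and $\alpha=3$ the \emph{torsion} family. By inspection,
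\begin{equation}\label{eq:offdiag}
\pi_\lambda E\pi_\lambda=0\quad\text{for every }\lambda.
\end{equation}
For a pair of signs $\sigma=(\sigma_1,\sigma_2)$, we set
\[
\mu_1=\frac{\sigma_1}{c_1},\qquad \mu_2=\frac{\sigma_2}{c_2},\qquad \mu_3=\frac{\sigma_2}{c_3},\qquad
\Lambda^\sigma a=\sum_{\alpha=1}^3\mu_\alpha\bK a_\alpha .
\]
We write $+$ for $(1,1)$. The matrix $\Lambda^+$ is the impedance of the beam, and it is positive definite.

\subsection{Dynamics of the network of beams}
We keep the network notation of \cite{LRW}. The graph is finite and connected, without loops or multiple edges. Its nodes $n\in\cN$ are points of $\R^3$, and its edges $i\in\cI$ are the beams at rest. The set $\cN$ consists of the multiple nodes $\cN_M$, the unclamped simple nodes $\cN_S^N$ and the clamped simple nodes $\cN_S^D$. The beams incident to $n$ form the set $\cI^n$. We write $y_i(n)$ for the value of $y_i$ at the end $n$, and we set $\tau_i^n=-1$ if this end is $x=0$ and $\tau_i^n=1$ if it is $x=\ell_i$.

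Let $\cC\subset\cN_M\cup\cN_S^N$ be a nonempty set of controlled nodes, and fix $n_0\in\cC$. The system is
\begin{equation}\label{eq:net}
\begin{cases}
P_i\partial_ty_i=\partial_xy_i+E_iy_i+[P_iy_i,y_i] & \text{in }(0,\ell_i)\times(0,T),\ i\in\cI,\\
v_i(n)=v(n)\ \text{does not depend on }i\in\cI^n, & n\in\cN,\\
\sum_{i\in\cI^n}\tau_i^nz_i(n)=q_n, & n\notin\cN_S^D,\\
v(n)=0, & n\in\cN_S^D.
\end{cases}
\end{equation}
The load $q_n$ is zero for $n\notin\cC$, and $q=(q_n)_{n\in\cC}\in L^2(0,T)$ is the control. The system is unchanged when a beam is reversed by
\[
(x,d,v,z)\mapsto(\ell-x,-d,v,-z).
\]
We shall therefore choose orientations freely.

Solutions are taken in the space $Y_T$ of those $y$ for which $P\partial_ty-\partial_xy\in L^2$ and
\[
|\pi_\lambda y_i(x,t)|\le\phi(t+\lambda x)\quad\text{for all }i,\lambda\text{ and some }\phi\in L^2(\R).
\]
Its norm is $\|P\partial_ty-\partial_xy\|_{L^2}+\inf\|\phi\|_{L^2}$. Each $\pi_\lambda y_i$ is $H^1$ along almost every one of its characteristics. By dominated convergence, $Y_T$ embeds in $C_tL^2_x\cap C_xL^2_t$, so all the traces are defined.

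The GEB description uses the rotation and the position of the cross sections. A \emph{configuration} is a family $\bg_i\in H^1(0,\ell_i;\mathrm{SE}(3))$ which is continuous at the nodes and equals the rest configuration $\bg^\circ$ at the clamped nodes. Rotations are measured from the rest position, so continuity expresses that the joints are rigid. A \emph{state} is a pair $(\bg,v)$ with $v\in L^2$. States carry the topology of $H^1\times L^2$, and the \emph{size} of a state is $\|\bg-\bg^\circ\|_{H^1}+\|v\|_{L^2}$. The two descriptions are related by
\[
\mathcal T(\bg,v)=\big(v,\ \bK(\bg^{-1}\partial_x\bg-(d,0))\big).
\]
A \emph{trajectory} is a family of states such that $\partial_t\bg=\bg v$ and $y=\mathcal T(\bg,v)\in Y_T$ solves \eqref{eq:net}.

\subsection{Main results}
Let $\cJ=\cN_M\cup\cC$. Every beam has at least one end in $\cJ$.

\begin{definition}\label{def:stress}
A \emph{signed self-stress} is a family of real numbers $\mathsf s_i^n$, for $n\in\cJ$ and $i\in\cI^n$, such that
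\[
\sum_{i\in\cI^n}\mathsf s_i^n\,d_i=0\quad\text{for all }n\in\cJ,
\]
and $|\mathsf s_i^n|=|\mathsf s_i^{n'}|$ whenever the beam $i$ joins two nodes $n,n'\in\cJ$.
\end{definition}

If one requires $\mathsf s_i^n=-\mathsf s_i^{n'}$, this is a self-stress, in the sense of rigidity theory, of the bar framework pinned at the nodes outside $\cJ$.

\begin{assumption}\label{as:gen}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item At each multiple node, the incident beams are not all parallel.
\item The travel times $\ell_i/c_{i,\alpha}$, for $i\in\cI$ and $\alpha\in\{1,2,3\}$, are linearly independent over $\mathbb Q$.
\item For all $n\in\cN_M$, $i\in\cI^n$ and $\sigma$, the matrix $\Lambda_i^\sigma+\sum_{j\in\cI^n\setminus\{i\}}\Lambda_j^+$ is invertible.
\end{enumerate}
\end{assumption}

For any fixed geometry, (b) and (c) hold for almost every choice of densities and wave speeds. Indeed, at fixed speeds $\Lambda_j^\sigma$ is proportional to the density of the beam $j$. The determinant in (c) is therefore a polynomial in the densities, and it is nonzero when all densities except that of the beam $i$ vanish.

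\begin{theorem}\label{th:main}
Under Assumptions \ref{as:beam} and \ref{as:gen}, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The only signed self-stress is zero.
\item There exist $T,C,\delta_0>0$ such that, for $0<\delta\le\delta_0$, any two states of size at most $\delta$ are joined by a trajectory on $[0,T]$ whose control satisfies $\|q\|_{L^2(0,T)}\le C\sqrt\delta$.
\item For some initial state, the set of all states reachable in finite time with $L^2$ controls has nonempty interior.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:ex}
\leavevmode
\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=*]
\item If only multiple nodes are controlled, then (i) does not depend on their number or location.
\item Suppose that $\cJ$ can be ordered so that, at each node, the beams not leading to an earlier node have linearly independent directions. Then (i) holds, by induction along this order. This covers closed polygons, Warren trusses, and the skeleta of the tetrahedron, the cube and the dodecahedron.
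\item The same argument covers every finite frame drawn on a rectangular lattice of $\R^3$ whose uncontrolled simple nodes are lower ends of columns: order the nodes by decreasing lexicographic order of their coordinates, starting with the height. In contrast, a rectangle with its two diagonals, joined at the centre, carries a self-stress. Any network containing it violates (i).
\end{enumerate}
\end{remark}

The A-shaped network of \cite{LRW} has five nodes and five beams. The beams $1,\dots,5$ join the pairs of nodes $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\{2,4\}$, $\{3,5\}$, respectively. We take the nodes $1,2,3$ to be noncollinear. The next result allows identical beams and commensurable lengths.

\begin{theorem}\label{th:A}
Consider the A-shaped network under Assumption \ref{as:beam}, with $\cC=\{4\}$ and with the node $5$ free or clamped. Then property \textup{(ii)} of Theorem \ref{th:main} holds.
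\end{theorem}

On a network with a cycle, these results cannot be obtained by linearization at rest.

\begin{proposition}\label{prop:lin}
Suppose that Assumption \ref{as:beam} holds and that the graph contains a cycle. Then, for any $\cC$ and any $T$, the system linearized at rest is not exactly controllable in its state space $X_0$, defined in \eqref{eq:X0}. Moreover, \textup{(ii)} cannot hold with $o(\sqrt\delta)$ in place of $C\sqrt\delta$.
\end{proposition}

\section{Existence and uniqueness for the network}\label{sec:exist}

Assumption \ref{as:beam} is in force from now on. Let $X=\prod_iL^2(0,\ell_i;\R^{12})$, with the energy product
\[
\langle\varphi,y\rangle=\sum_i\int_0^{\ell_i}(\varphi_i,P_iy_i)\,dx.
\]

\subsection{The IGEB network}

\begin{lemma}\label{lem:wp}
For every $T>0$,
\begin{equation}\label{eq:bil}
\|[Ph,k]+[Pk,h]\|_{L^2_{x,t}}\le C\|h\|_{Y_T}\|k\|_{Y_T}.
\end{equation}
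For given $(y(0),q)\in X\times L^2(0,T)$, System \eqref{eq:net} has at most one solution in $Y_T$. For small data a solution exists, and it depends smoothly on the data.
\end{lemma}

\begin{proof}
Since $\sum_{i\in\cI^n}\Lambda_i^+$ is positive definite, the nodal conditions determine the waves leaving each node from the arriving waves and the load. We integrate along characteristics on short time intervals, treating $E$ by contraction. This solves the linear problem in $Y_T$, boundedly with respect to $y(0)$, $q$ and a source term in $L^2_{x,t}$.

Next,
\[
[Ph,k]+[Pk,h]=\sum_{\lambda\ne\lambda'}(\lambda-\lambda')[\pi_\lambda h,\pi_{\lambda'}k].
\]
For $\lambda\ne\lambda'$, a change of variables gives
\[
\int_0^T\!\!\int_0^\ell\phi(t+\lambda x)^2\,\widetilde\phi(t+\lambda'x)^2\,dx\,dt
\le C\|\widetilde\phi\|_{L^2}^2\sup_{r\in\R}\int_r^{r+CT}\phi^2 .
\]
This proves \eqref{eq:bil}. Existence and smoothness follow from the implicit function theorem. The supremum tends to zero with $T$, which gives uniqueness on a short interval, and hence on $[0,T]$.
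\end{proof}

Let $\cA=P^{-1}(\partial_x+E)$ act on the $H^1$ functions that satisfy the nodal conditions with $q=0$. Integration by parts shows that $\cA$ is skew-adjoint on $X$. Its resolvent is compact. If $y\in Y_T$ solves $P\partial_ty=\partial_xy+Ey+F$, and $\varphi$ is $H^1$ on each beam, then
\begin{equation}\label{eq:green}
\frac{d}{dt}\langle\varphi,y\rangle=\sum_{n}\sum_{i\in\cI^n}\tau_i^n(\varphi_i,y_i)(n)
+\sum_i\int_0^{\ell_i}\big\{(\varphi,F)-(\partial_x\varphi+E\varphi,y)\big\}\,dx.
\end{equation}
If $\varphi$ is in the domain of $\cA$ and $y$ satisfies the nodal conditions, the first sum equals $\sum_{n\in\cC}v^\varphi(n)\cdot q_n$.

\subsection{Relationship with the GEB network}
Cycles must stay closed, so not every element of $X$ comes from a state. Let $\mathcal V$ be the space of $\R^6$-valued $H^1$ functions which are continuous at the nodes and vanish at the clamped ones. With $D\eta=\partial_x\eta+[(d,0),\eta]$, set
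\begin{equation}\label{eq:X0}
X_0=\{(v,\bK D\eta):\ v\in L^2,\ \eta\in\mathcal V\}.
\end{equation}
This subspace is closed, because $\|\eta\|_{H^1}\le C(\|D\eta\|_{L^2}+\|\eta\|_{L^2})$. Its orthogonal complement consists of the elements of $\ker\cA$ with $v=0$. Hence $X_0$ is invariant under the linearized control system, and the orthogonal projection $\Pi$ onto $X_0$ commutes with $e^{t\cA}$.

The space $\mathcal R=X_0\cap\ker\cA=\ker D\times\{0\}$ consists of the rigid velocity fields. It is zero if some node is clamped. Otherwise $\varphi\mapsto v^\varphi(n_0)$ maps it isomorphically onto $\R^6$.

\begin{lemma}\label{lem:chart}
A solution $y\in Y_T$ of \eqref{eq:net} with $y(0)=\mathcal T(\bg^0,v^0)$ comes from a unique trajectory starting at $(\bg^0,v^0)$. Near rest, write $\bg=\bg^\circ\exp\eta$ with $\eta\in\mathcal V$. Then
\begin{equation}\label{eq:chart}
(\bg,v)\longmapsto\big(\Pi\mathcal T(\bg,v),\ \eta(n_0)\big)\in X_0\times\R^6
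\end{equation}
is a smooth chart of the set of states, where the second component is omitted if some node is clamped.
\end{lemma}

\begin{proof}
For each $x$, solve $\partial_t\bg=\bg v$ with initial value $\bg^0(x)$. The conditions on $v$ at the nodes give those on $\bg$. Put $\xi=(d,0)+\bK^{-1}z$. The first six equations of \eqref{eq:beam} read $\partial_t\xi-\partial_xv=[\xi,v]$, which says that the connection $\xi\,dx+v\,dt$ is flat.

After mollification, the curvature tends to zero in $L^1_{\rm loc}$, while $\xi$ and $v$ converge locally in $C_tL^2_x$ and $C_xL^2_t$. So the holonomy around every interior rectangle is trivial. By continuity this holds for all rectangles, and therefore $\partial_x\bg=\bg\xi$.

The derivative of \eqref{eq:chart} at rest is $(\eta,v)\mapsto((v,\bK D\eta),\eta(n_0))$. It is an isomorphism, and the inverse function theorem applies.
\end{proof}

Set $\cB(\varphi;h,k)=\sum_i\int_0^{\ell_i}\beta(\varphi_i;h_i,k_i)\,dx$. For $q,h,k$ supported in a bounded time interval, define $Lq$ and $Q(h,k)$ in $X_0$ by
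\[
\langle\varphi,Lq\rangle=\sum_{n\in\cC}\int v^{\varphi(t)}(n)\cdot q_n(t)\,dt,\qquad
\langle\varphi,Q(h,k)\rangle=\int\cB(\varphi(t);h(t),k(t))\,dt,
\]
where $\varphi\in X_0$ and $\varphi(t)=e^{t\cA}\varphi$. By Lemma \ref{lem:wp} and its proof, these maps are bounded on $L^2(0,T)$ and on $Y_T\times Y_T$. Delaying their arguments by a time $t$ multiplies their values by $e^{-t\cA}$. By \eqref{eq:green}, every solution of \eqref{eq:net} satisfies
\begin{equation}\label{eq:duhamel}
e^{-T\cA}\Pi y(T)=\Pi y(0)+Lq+\tfrac12Q(y,y).
\end{equation}

\section{Controllability through the quadratic terms}\label{sec:quad}

\subsection{Two spectral facts}
The eigenvalues of $P$ are semisimple. Analytic perturbation theory \cite[Chapter II, \S2]{Kato}, applied to $P-E/p$, gives
\begin{equation}\label{eq:wkb}
e^{x(pP-E)}=\sum_\lambda e^{p\lambda x}e^{xZ_\lambda(p)}\pi_\lambda(p).
\end{equation}
Here $Z_\lambda$ and $\pi_\lambda(\cdot)$ have entries in $\cO$, and $\pi_\lambda(\infty)=\pi_\lambda$. By \eqref{eq:offdiag}, $Z_\lambda(\infty)=-\pi_\lambda E\pi_\lambda=0$. In particular, on vertical strips and uniformly in $x\in[0,\ell]$,
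\begin{equation}\label{eq:strip}
e^{x(pP-E)}=e^{xpP}+O(1/|p|).
\end{equation}

For real $\omega$, multiplication by $e^{-\ii\omega xP}$ is an isometry of the complexification of $X$. For $\varphi$ in the domain of $\cA$,
\begin{equation}\label{eq:gauge}
\partial_x\big(e^{-\ii\omega xP}\varphi\big)=e^{-\ii\omega xP}\big(P(\cA-\ii\omega)\varphi-E\varphi\big).
\end{equation}
Let $X_0(\omega,\delta)$ be the span of the eigenvectors of $\cA$ in the complexification of $X_0$ whose eigenvalues lie in $\ii[\omega-\delta,\omega+\delta]$. On $X_0(\omega,1)$, identity \eqref{eq:gauge} gives $\|e^{-\ii\omega xP}\varphi\|_{H^1}\le C\|\varphi\|$. Since $H^1$ embeds compactly in $L^2$ and continuously in $L^\infty$, there are constants $\bar n$ and $C$, independent of $\omega$, such that
\begin{equation}\label{eq:window}
\dim X_0(\omega,1)\le\bar n,\qquad \|\varphi\|_{L^\infty}\le C\|\varphi\|\quad\text{for }\varphi\in X_0(\omega,1).
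\end{equation}

\subsection{Hidden modes}
A \emph{response at} $p\in\CC$ is a solution of $\partial_xh+Eh=pPh$ on the network which satisfies the nodal conditions, with an arbitrary load at $n_0$ and zero load at the other unclamped nodes.

\begin{definition}
A \emph{hidden mode} is an object of one of the following two kinds.
\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=*]
\item A \emph{hidden eigenmode} is a nonzero $\varphi$ such that $\cA\varphi=\ii\omega\varphi$ with $\omega\ne0$, and $v^\varphi=0$ on $\cC$. Its \emph{partners at} $p$ are the responses $k$ at $-p-\ii\omega$. Its \emph{coupling} with $h$ and $k$ is $\cB(\varphi;h,k)$.

\item Let $\Theta_i=\lim_me^{\ii\omega_m\ell_iP_i}$ for a real sequence with $|\omega_m|\to\infty$. A \emph{hidden limit mode} is a nonzero family of constant vectors $\varphi_i\in\CC^{12}$ with the following property. Its \emph{end values}, defined as $\varphi_i$ at $x=0$ and $\Theta_i\varphi_i$ at $x=\ell_i$, satisfy the nodal conditions with $q=0$ and have zero velocity on $\cC$.

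Its \emph{partners at} $p$ are the families $k_i(x)=e^{-pxP_i}k_i(0)$ whose end values, defined as $k_i(0)$ and $\Theta_i^{-1}k_i(\ell_i)$, satisfy the nodal conditions of a response. Its \emph{coupling} with $h$ and $k$ is
\[
\sum_i\int_0^{\ell_i}\sum_\lambda\beta(\pi_\lambda\varphi_i;h_i,\pi_\lambda k_i)\,dx.
\]
\end{enumerate}
A hidden mode is \emph{inert} if, for all $p$ outside a closed discrete subset of $\CC$, its coupling with every response at $p$ and every partner at $p$ is zero.
\end{definition}

For limit modes and their partners, values at nodes always mean end values. The matrix $\Theta_i$ is scalar on each eigenspace of $P_i$, so the phases cancel in any expression that is bilinear in $\pi_\lambda\varphi_i$ and $\pi_\lambda k_i$. In particular, these notions do not depend on the orientation of the beams.

\begin{proposition}\label{prop:crit}
If no hidden mode is inert, then property \textup{(ii)} of Theorem \ref{th:main} holds.
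\end{proposition}

\begin{proof}
We divide the proof into five steps.

\step{Step 1: loops.}
A \emph{loop} is a solution $h$ of the linearized system which has compact support in time, is driven by an $L^2$ control $q[h]$ at $n_0$, and satisfies $\int h\,dt=0$. The loops supported in a compact interval $I$ form a Hilbert space $\mathcal K(I)$ for the norm $\|q[h]\|_{L^2}$.

On solutions of $\partial_xh+Eh=pPh$, the nodal conditions are a square linear system for the vectors $h_i(0)$. Let $\mathbf N(p)$ be its matrix. The zeros of $\det\mathbf N$ are the eigenvalues of $\cA$. Put $\Delta(p)=\sinh(p)\det\mathbf N(p)$. For $u\in\CC^6$, let $H(p)u$ be the response with load $\Delta(p)u$ given by Cramer's rule.

The functions $\Delta$ and $H$ are entire of exponential type and real on the real axis, and $H(0)=0$. By \eqref{eq:strip}, they are bounded on vertical strips, uniformly in $x$. Let $f\in L^2(\R;\R^6)$ have compact support. By the Paley--Wiener theorem, $\Delta\widehat f$ and $H\widehat f$ are the transforms of $L^2$ functions supported within a fixed distance of $\operatorname{supp}f$. The second function is the solution driven from rest by the first, as one sees by taking Laplace transforms. It is therefore a loop, which we denote by $\mathcal Hf$.

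Fix $\chi\in C_c^\infty(\R;\R)$ with $\int\chi\ne0$. We record two further facts.
\begin{itemize}[leftmargin=*]
\item \emph{Every element of $\mathcal R$ equals $Lw$ for a compactly supported control $w$.} Take $w$ at $n_0$ with $\widehat w=p^{-r}\Delta\widehat\chi u$, where $r$ is the order of $\Delta$ at $0$. Then $\widehat w$ vanishes at every nonzero eigenvalue of $\cA$, so $Lw\in\mathcal R$. For $\varphi\in\mathcal R$ we have $\langle\varphi,Lw\rangle=v^\varphi(n_0)\cdot\widehat w(0)$, and $\widehat w(0)$ is arbitrary.
\item \emph{If no node is clamped, there are compactly supported controls in $\ker L$ for which the linear solution has any prescribed value of $\int v(n_0,t)\,dt$.} Take $w-w(\cdot-1)$ with $w$ as above. The time integral of the corresponding solution is $Lw$.
\end{itemize}

\step{Step 2: an estimate on wave packets.}
Let $(h_l)_{l\ge1}$ enumerate the loops $\mathcal H(\chi(\cdot-r)u)$, where $r\in\mathbb Q$ and $u$ runs over a basis of $\R^6$. Define bounded operators on $L^2(\R)$ by
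\[
Q_0w=L(\chi w),\qquad Q_lf=Q(h_l,\mathcal H(\chi f))\quad(l\ge1).
\]
Let $I_l$ be a compact interval containing the supports of all the controls and loops that occur in $Q_l$. Choose times $s_l$ such that the intervals $I_l+s_l$ are disjoint. We claim that there are $l_0$ and $\delta\in(0,1)$ such that
\begin{equation}\label{eq:packet}
\sum_{l\le l_0}\|Q_l^*e^{s_l\cA}\varphi\|^2\ge\delta\|\varphi\|^2
\qquad\text{for all }\omega\in\R,\ \varphi\in X_0(\omega,\delta).
\end{equation}

Suppose not. Then there are unit vectors $\varphi_m\in X_0(\omega_m,1/m)$ with $Q_l^*e^{s_l\cA}\varphi_m\to0$ for every $l$. By \eqref{eq:window},
\[
e^{t\cA}\varphi_m-e^{\ii\omega_mt}\varphi_m\to0\quad\text{in }L^\infty,
\]
locally uniformly in $t$. Hence $Q_l^*\varphi_m\to0$ for every $l$. For $l=0$, this gives $v^{\varphi_m}\to0$ on $\cC$. For $l\ge1$, we test against $f=e^{-\ii\omega_mt}\mathbf 1_{\operatorname{supp}\chi}\,u'$. Plancherel's formula yields
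\begin{equation}\label{eq:plancherel}
\int_\R e^{-\ii\nu r}|\widehat\chi(\ii\nu)|^2F_m(\ii\nu)\,d\nu\to0\quad\text{for all }r\in\mathbb Q,
\end{equation}
where $F_m(p)=\cB\big(\varphi_m;H(p)u,H(-p-\ii\omega_m)u'\big)$. The functions $F_m$ are uniformly bounded on the imaginary axis. After passing to a subsequence, one of two cases occurs.

Suppose first that $\omega_m\to\omega\in\R$. The spectrum is discrete, so we may assume that $\varphi_m$ converges to a unit eigenvector $\varphi\in X_0$ with $v^\varphi=0$ on $\cC$. No nonzero element of $\mathcal R$ vanishes at $n_0$, so $\omega\ne0$. Thus $\varphi$ is a hidden eigenmode.

Suppose now that $|\omega_m|\to\infty$. We may assume that $e^{\ii\omega_m}$ and the matrices $e^{\ii\omega_m\ell_iP_i}$ converge. By \eqref{eq:gauge}, we may also assume that $e^{-\ii\omega_mxP}\varphi_m$ converges uniformly to some $\varphi\ne0$. Passing to the weak limit in \eqref{eq:gauge} gives $\partial_x\varphi=-\sum_\lambda\pi_\lambda E\pi_\lambda\varphi=0$. Thus $\varphi$ is a hidden limit mode. By \eqref{eq:strip}, $e^{\ii\omega_mxP}H(-p-\ii\omega_m)u'$ converges uniformly in $x$ to a partner at $p$. Its load is $\Delta_\infty(p)u'$, where $\Delta_\infty(p)=\lim_m\Delta(-p-\ii\omega_m)$.

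The entire function $\Delta_\infty$ is a shifted hyperbolic sine times the determinant of the system defining partners. It is not identically zero. Indeed, let $p>0$ and let $k$ be a partner with zero load. We integrate $\partial_x(k,\bar k)=-2p(k,P\bar k)$ over the network. Since $\Theta_i$ preserves $(k,\bar k)$, the boundary terms cancel, and so $k=0$.

In both cases, $F_m(p)$ converges to the coupling $F(p)$ of $\varphi$ with $H(p)u$ and the limiting partner. In the second case this follows from the Riemann--Lebesgue lemma, which removes the terms where $\varphi$ and $k$ lie in different eigenspaces. The function $F$ is entire. By \eqref{eq:plancherel}, dominated convergence and the injectivity of the Fourier transform, $F=0$. Outside a closed discrete set of values of $p$, all responses and partners are obtained by varying $u$ and $u'$. So $\varphi$ is inert, contrary to the hypothesis. This proves \eqref{eq:packet}.

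\step{Step 3: a loop at which the derivative is onto.}
Set
\[
G=\sum_{l\le l_0}e^{-s_l\cA}Q_lQ_l^*e^{s_l\cA},\qquad G(t)=e^{-t\cA}Ge^{t\cA}.
\]
The operator $G(t)$ is obtained from $G$ by delaying $\chi$ and the loops $h_l$ by $t$. It is therefore continuous in $t$ for the operator norm.

Let $T_0$ exceed the diameter of $\bigcup_{l\le l_0}(I_l+s_l)$, and put $t_m=T_0m^{3/2}$. Then $t_{m+1}-t_m\ge T_0$. Van der Corput's second derivative test \cite[Theorem 2.2]{GK}, applied on dyadic blocks, gives
\begin{equation}\label{eq:vdc}
\frac1M\sum_{m=1}^Me^{\ii\omega t_m}=O(M^{-1/4}),\quad\text{locally uniformly in }\omega\in\R\setminus\{0\}.
\end{equation}
We show that $\overline G=\frac1M\sum_{m\le M}G(t_m)$ is invertible for large $M$.

Cut the spectrum of $\cA$ on $X_0$ at each gap of length at least $\delta/\bar n$. By \eqref{eq:window}, the resulting clusters have diameter less than $\delta$. Let $\mathcal D$ denote the block diagonal part of an operator with respect to these clusters. By \eqref{eq:packet}, $\mathcal D\overline G\ge\delta$. It remains to see that $\|\overline G-\mathcal D\overline G\|\to0$.

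Convolving $G(\cdot)$ with a Fej\'er kernel approximates $G$ in norm by operators $G'$ whose matrix entries, in an orthonormal eigenbasis, vanish when the two eigenvalues differ by more than some $R$. Averaging and $\mathcal D$ are contractions, so it suffices to treat such a $G'$. By \eqref{eq:window}, the matrix of $\overline{G'}-\mathcal D\overline{G'}$ has a bounded number of nonzero entries in each row and column. By \eqref{eq:vdc} on $\delta/\bar n\le|\omega|\le R$, these entries tend to zero uniformly. Hence the norm tends to zero.

Fix $M$ with $\overline G\ge\delta/2$, and put $h=\sum_{m\le M}\sum_{1\le l\le l_0}h_l(\cdot-s_l-t_m)$. The operator
\[
(f_{lm})\longmapsto\sum_{m\le M}\sum_{0\le l\le l_0}e^{-(s_l+t_m)\cA}Q_lf_{lm}
\]
is onto, since its product with its adjoint is $M\overline G$. The intervals $I_l+s_l+t_m$ are disjoint, so each of its values has the form $Lw+Q(h,k)$ with $k$ a loop. Thus, for a large interval $I$, the map
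\[
\mathcal F:\mathcal K(I)\times L^2(I)\to X_0,\qquad \mathcal F(k,w)=Lw+\tfrac12Q(k,k),
\]
has a surjective derivative at every point $(h,w)$. We call a point \emph{regular} if the derivative there is surjective.

\step{Step 4: a regular zero.}
By Step 1, after enlarging $I$ we can choose $w_0$ such that $y_*=\mathcal F(h,w_0)$ is orthogonal to $\mathcal R$. By the submersion theorem, there is $r>0$ such that every point of the ball $B(y_*,r)$ is the image of a regular point.

Take $t_m=T_0m^{3/2}$ again, now with $T_0>|I|$. Expanding $y_*$ in eigenvectors and using \eqref{eq:vdc}, we find $M$ such that
\[
\bar y=\frac1M\sum_{m\le M}e^{-t_m\cA}y_*\quad\text{satisfies}\quad\|\bar y\|<r.
\]
Choose regular points $(k_m,w_m)$ with $\mathcal F(k_m,w_m)=y_*-e^{t_m\cA}\bar y$. Delay each of them by $t_m$, and call their sum $(k_*,w_*)$. The supports are disjoint, so on a larger interval
\[
\mathcal F(k_*,w_*)=\sum_{m\le M}\big(e^{-t_m\cA}y_*-\bar y\big)=0.
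\]
This point is regular, as one sees by varying the first block only. After a translation, all supports lie in some $(0,T)$. We take $T$ large enough to contain also the controls of the second fact in Step 1.

\step{Step 5: the nonlinear system.}
Let $Z$ denote the coordinates \eqref{eq:chart} of the initial state. Let $\mathcal E(Z,q)$ denote those of the state at time $T$, with the first component multiplied by $e^{-T\cA}$. By Lemmas \ref{lem:wp} and \ref{lem:chart}, $\mathcal E$ is smooth near $0$. A loop returns to rest and has zero time integral, so $\partial_q\mathcal E(0,0)\,q[k]=0$ for every $k\in\mathcal K([0,T])$. Consequently,
\[
\mathcal G(\varepsilon,Z,k,w)=\varepsilon^{-2}\,\mathcal E\big(\varepsilon^2Z,\ \varepsilon q[k]+\varepsilon^2w\big)
\]
extends smoothly to $\varepsilon=0$.

By \eqref{eq:duhamel}, the first component of $\mathcal G(0,0,k,w)$ is $\mathcal F(k,w)$. The second component, if present, is the sum of a quadratic function of $k$ and of $\int_0^Tv(n_0,t)\,dt$ for the linear solution driven by $w$. By Step 1, we can give it any value by adding to $w$ an element of $\ker L$. So $\mathcal G(0,0,\cdot,\cdot)$ has a regular zero.

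By the implicit function theorem, there are $\varepsilon_0,r_0>0$ with the following property. Whenever $|\varepsilon|\le\varepsilon_0$ and $\|Z\|,\|Z'\|\le r_0$, the equation $\mathcal G(\varepsilon,Z,k,w)=Z'$ has a solution $(k,w)$ in a fixed bounded set. Taking $\varepsilon$ to be a suitable multiple of the square root of the size of the data proves (ii).
\end{proof}

\section{Study of the hidden modes}\label{sec:modes}

We now show that no hidden mode is inert, under the hypotheses of Theorem \ref{th:main}(i) or of Theorem \ref{th:A}. The coupling is a sum over the whole network, so the first task is to extract the contribution of a single node.

\subsection{Isolating a node}\label{subsec:iso}
Fix a hidden mode $\varphi$, a beam oriented away from one of its ends, and signs $\sigma$. By \eqref{eq:wkb}, for $a\in\CC^6$ and large $|p|$, the equation for responses has a unique solution $h^\sigma[a]$ which has velocity $a$ at $x=0$ and contains only the exponentials $e^{-p\mu_\alpha x}$, $\alpha=1,2,3$. We say that it \emph{leaves} this end. We define $k^\sigma[b]$ in the same way from the equation for partners. Then
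\begin{equation}\label{eq:leaving}
\begin{aligned}
h^\sigma[a]&=\sum_\alpha e^{-p\mu_\alpha x}\big\{(a_\alpha,-\Lambda^\sigma a_\alpha)+O(|x|+1/|p|)\big\},\\
k^\sigma[b]&=\sum_\alpha e^{-p\mu_\alpha x}\big\{(b_\alpha,\Lambda^\sigma b_\alpha)+O(|x|+1/|p|)\big\}.
\end{aligned}
\end{equation}

A trilinear expression in $\varphi$, $h^\sigma[a]$ and $k^\sigma[b]$ is a finite sum $F=\sum_\mu e^{-p\mu x}F_\mu(x,p)$. Each $\mu$ has the form $\mu_\alpha+\mu_{\alpha'}$, which is nonzero because the speeds are distinct. Each $F_\mu$ is a linear combination over $\cO$ of entries of matrices $e^{xZ(p)}$, with $Z$ having entries in $\cO$. We define the \emph{half-line integral}
\[
\int^\infty\! F=\sum_\mu\sum_{r\ge0}\frac{\partial_x^rF_\mu(0,p)}{(p\mu)^{r+1}}\in\cO .
\]
It satisfies $\int^\infty\partial_xF=-F(0)$. For $\sigma=+$ and large positive $p$, it is the integral over $(0,\infty)$. We write $\cB_i^\sigma(a,b)$ for the half-line integral of the coupling density of $\varphi_i$ with $h^\sigma[a]$ and $k^\sigma[b]$.

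For a limit mode, differentiation gives
\begin{equation}\label{eq:limder}
p\,\beta(\pi_\lambda\varphi;h,\pi_\lambda k)=\partial_x\Omega(\pi_\lambda\varphi,h,\pi_\lambda k)+\Omega(\pi_\lambda\varphi,Eh,\pi_\lambda k).
\end{equation}
We also have, for arbitrary vectors $\varphi,h,k$,
\begin{equation}\label{eq:slow}
\sum_{\lambda\ne\pm1/c_1}\Omega(\pi_\lambda\varphi,h,\pi_\lambda k)
=(W^h\cdot d)\ d\cdot\big(V^k\times\Phi^\varphi+\Phi^k\times V^\varphi\big).
\end{equation}
Indeed, the torsion terms vanish because $\Omega$ is alternating and these eigenspaces are lines. For shear vectors, $\Omega(\varphi,h,k)=W^h\cdot(V^k\times\Phi^\varphi+\Phi^k\times V^\varphi)$, and this is zero when $\varphi$ and $k$ belong to opposite eigenvalues.

Since $Eh$ has no angular velocity, \eqref{eq:limder} and \eqref{eq:slow} have the following consequence. \emph{If a limit mode has no fast component on a beam, then $p$ times the coupling on this beam is the increment of the right-hand side of \eqref{eq:slow} between its ends.}

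\begin{definition}
A node $n$ is \emph{silent} for a hidden eigenmode if $\varphi_i=0$ for all $i\in\cI^n$. It is \emph{silent} for a hidden limit mode if no $\varphi_i$ with $i\in\cI^n$ has a fast component, and
\begin{equation}\label{eq:silent}
V^\varphi(n)=0,\qquad \sum_{i\in\cI^n}\tau_i^n\,d_i\otimes\big(d_i\times\Phi_i^\varphi(n)\big)=0 .
\end{equation}
\end{definition}

A controlled simple node is always silent, since both $v^\varphi$ and $z^\varphi$ vanish there.

\begin{lemma}\label{lem:iso}
Suppose that Assumption \ref{as:gen} holds and that $\varphi$ is inert. Let $n_0,\dots,n_r=n$, with $r\ge0$, be a shortest path to a multiple node $n$, and suppose that $n_0,\dots,n_{r-1}$ are silent. Orient the beams of $\cI^n$ away from $n$. If $r\ge1$, let $j$ be the last beam of the path. Give the other beams of $\cI^n$ signs $\sigma^i$, at most one of which differs from $+$. Then the following holds for all $a,b\in\CC^6$.
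\begin{enumerate}[label=\textup{\textbf{\arabic*.}},leftmargin=*]
\item If $\varphi$ is an eigenmode, then $\sum_{i\in\cI^n,\,i\ne j}\cB_i^{\sigma^i}(a,b)=0$.
\item If $\varphi$ is a limit mode, then
\begin{equation}\label{eq:node}
\sum_{i\in\cI^n}\sum_\lambda\Omega(\pi_\lambda\varphi_i,h_i,\pi_\lambda k_i)=0.
\end{equation}
Here $h_i=(a,-\Lambda_i^{\sigma^i}a)$ and $k_i=(b,\Lambda_i^{\sigma^i}b)$ for $i\ne j$, while $h_j$ and $k_j$ are determined by the nodal conditions at $n$ with zero load.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: independent variables.}
Give all remaining beams the sign $+$. On each beam, $h$ is in a unique way the sum of two solutions, one leaving each end. The same holds for $k$. Let $\mathbf a$ and $\mathbf b$ collect the initial velocities of these leaving solutions, and put
\[
\xi_{i,\alpha}=e^{-p\mu_{i,\alpha}\ell_i}.
\]
The end values of $h$ and $k$ are linear in $\mathbf a$ and $\mathbf b$, with coefficients in the polynomial ring $\cO[\xi]$.

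The coupling is bilinear in $(\mathbf a,\mathbf b)$, also with coefficients in $\cO[\xi]$. To see this, integrate the exponentials on a beam $i$. Two waves of families $\alpha,\alpha'$ leaving the same end contribute their half-line integral plus a multiple of $\xi_{i,\alpha}\xi_{i,\alpha'}$. Two waves leaving opposite ends contribute a linear combination of $\xi_{i,\alpha}$ and $\xi_{i,\alpha'}$. So when the $\xi_{i,\alpha}$ are replaced by $0$, the beam contributes only one half-line integral at each end.

The nodal conditions are square linear systems over $\cO[\xi]$ for $\mathbf a$ and for $\mathbf b$. At $\xi=0$ they split into one block per node. At $p=\infty$ each block is invertible, by \eqref{eq:leaving} and Assumption \ref{as:gen}(c). Insert into the coupling the numerators given by Cramer's rule for arbitrary loads at $n_0$. Since $\varphi$ is inert, we obtain an element of $\cO[\xi]$ which vanishes at $\xi=\xi(p)$ for all large $p$.

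By Assumption \ref{as:gen}(b), distinct monomials in $\xi(p)$ are exponentials $e^{-pt}$ with distinct real $t$. These are linearly independent over $\cO$, as one sees by letting $p\to+\infty$. So the coupling vanishes identically, with the $\xi_{i,\alpha}$ as independent variables. For the same reason, the statement in italics after \eqref{eq:slow} remains true with independent $\xi_{i,\alpha}$.

\step{Step 2: specialization.}
Set $\xi_{i,\alpha}=\varepsilon$ on the beams of the path and $\xi_{i,\alpha}=0$ on all other beams. For small $\varepsilon$, both nodal systems are invertible over $\cO$. All waves leaving nodes off the path are zero.

At $p=\infty$, the velocity of $h$ at $n$ is $\varepsilon^r(\mathbf T+O(\varepsilon))q_{n_0}$. The matrix $\mathbf T$ is the product of the inverse total impedance at $n_0$ and of the transmission matrices
\[
2\Big(\sum_{i\in\cI^{n'}}\Lambda_i^{\sigma^i}\Big)^{-1}\Lambda_{i'}^+
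\]
at the subsequent nodes $n'$ of the path, where $i'$ is the arriving beam. Hence $\mathbf T$ is invertible. The same holds for $k$, with an additional sign and invertible phase factors. We fix a small $\varepsilon\ne0$ and choose loads in $\cO^6$ such that $v^h(n)=a$ and $v^k(n)=b$.

If $\varphi$ is an eigenmode, it vanishes on all beams incident to $n_0,\dots,n_{r-1}$. Only the half-line integrals at $n$ remain, which proves the first claim.

If $\varphi$ is a limit mode, the beams incident to $n_0,\dots,n_{r-1}$ contribute only the end terms \eqref{eq:slow}. At each of these nodes, the end terms add up to zero by \eqref{eq:silent} and the continuity of $W^h$ and $V^k$. At nodes off the path they vanish. There remain the end term of the beam $j$ at $n$ and the half-line integrals at $n$. By \eqref{eq:limder},
\begin{equation}\label{eq:limlead}
p\,\cB_i^{\sigma^i}(a,b)=-\sum_\lambda\Omega(\pi_\lambda\varphi_i,h_i,\pi_\lambda k_i)+O(1/p).
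\end{equation}
Multiplying the coupling by $p$ and setting $p=\infty$ gives \eqref{eq:node}.
\end{proof}

\subsection{Eigenmodes}
The next lemma concerns one beam.

\begin{lemma}\label{lem:beam}
Let $\partial_x\varphi+E\varphi=\ii\omega P\varphi$, with $\omega\ne0$ and $v^\varphi(0)=0$. If the bilinear form $\cB^\sigma$ does not depend on $\sigma$, then $\varphi=0$.
\end{lemma}

\begin{proof}
Write $\varphi(0)=(0,\bK s)$, with $s=(\Gamma,\Upsilon)$ and $\bK s=(\Phi,\Psi)$. We must show that $s=0$. Let $h=h^\sigma[a]$, $k=k^\sigma[b]$ and $\widetilde p=-p-\ii\omega$. By \eqref{eq:jacobi} and the three differential equations,
\[
p\,\beta(\varphi;h,k)=\partial_x\Omega(\varphi,h,k)+\ii\omega\,\beta(h;\varphi,k).
\]
Therefore
\begin{equation}\label{eq:I}
p\,\cB^\sigma(a,b)=-\bK s\cdot[a,b]+\ii\omega\,I^\sigma(a,b),\qquad I^\sigma(a,b)=\int^\infty\!\beta(h;\varphi,k).
\end{equation}
In particular, $I^\sigma$ does not depend on $\sigma$.

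\step{Step 1: bending moment and axial force.}
By \eqref{eq:leaving},
\[
\lim_{p\to\infty}pI^\sigma(a,b)=\sum_{\alpha,\alpha'}
\frac{\mu_{\alpha'}\big(\bK s\cdot[a_\alpha,b_{\alpha'}]-\bK b_{\alpha'}\cdot[s,a_\alpha]\big)+\mu_\alpha\bK a_\alpha\cdot[b_{\alpha'},s]}{\mu_\alpha+\mu_{\alpha'}} .
\]
For $a=b=(U,0)$, using $A=\varrho/\mu_1^2$ and $S=\varrho/\mu_2^2$, this limit is
\begin{equation}\label{eq:lead1}
\frac{2\varrho(\mu_2-\mu_1)}{\mu_1\mu_2(\mu_1+\mu_2)}\,(U\cdot d)\det(d,U,\Upsilon).
\end{equation}
For $a=(U,0)$ and $b=(0,w)$, it is
\begin{equation}\label{eq:lead2}
\det(\Phi,U,w)+(A-S)\Big\{\tfrac12(U\cdot d)\det(d,w,\Gamma)-\frac{\mu_2}{\mu_1+\mu_2}(\Gamma\cdot d)\det(d,U,w)\Big\}.
\end{equation}
The coefficient in \eqref{eq:lead1} and the factor $\mu_2/(\mu_1+\mu_2)$ both change when $\sigma_2$ changes sign. Since $A\ne S$, we get $\Upsilon_\perp=0$ and $\Gamma\cdot d=0$.

\step{Step 2: shear force.}
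We need one more order. After the substitution $x=\mathsf x/p$, every function below is a series in $1/p$ whose coefficients are polynomials in $\mathsf x$ times exponentials. The symbols $O(p^{-r})$ refer to this expansion. In it, $\partial_x$ gains a factor $p$ and $\int^\infty$ gains a factor $1/p$, and $\int^\infty x^re^{-p\mu x}=r!/(p\mu)^{r+1}$. Primes denote $x$-derivatives in the rest of this proof.

In components, the equation $\partial_xy+Ey=pPy$ reads
\begin{equation}\label{eq:comp}
V'+d\times W=p\Gamma,\qquad W'=p\Upsilon,\qquad \Phi'=p\varrho V,\qquad \Psi'+d\times\Phi=pJW.
\end{equation}
It splits into an axial system, a torsional system and two planar systems. Put
\[
\theta^\varphi=W^\varphi/(\ii\omega),\qquad \theta^h=W^h/p,\qquad \theta^k=W^k/\widetilde p .
\]
For $\varphi$ and $k$, put also $\gamma=\Gamma\cdot d^2$ and $\vartheta=\theta\cdot d^3$. With $\kappa=S/B_3$, \eqref{eq:comp} gives
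\[
(\vartheta^k)''-\widetilde p^{\,2}\mu_1^2\vartheta^k=-\kappa\gamma^k,\qquad
(\vartheta^\varphi)''+\omega^2\mu_1^2\vartheta^\varphi=-\kappa\gamma^\varphi .
\]

Take $b=(d^2,0)$. Then $k$ is planar, with $\Gamma^k=\gamma^kd^2$, $\theta^k=\vartheta^kd^3$ and $\vartheta^k(0)=0$. By \eqref{eq:leaving} and the equation above,
\[
\gamma^k=\mu_2e^{-p\mu_2x}+O(p^{-1}),\qquad
\vartheta^k=\frac{\kappa\mu_2\,(e^{-p\mu_1x}-e^{-p\mu_2x})}{p^2(\mu_2^2-\mu_1^2)}+O(p^{-3}).
\]
Let $\gamma_0=\gamma^\varphi(0)$. By Step 1, $\vartheta^\varphi$ and its derivative vanish at $0$, so $\vartheta^\varphi=-\kappa\gamma_0x^2/2+O(x^3)$. Hence
\begin{equation}\label{eq:two}
\begin{aligned}
\int^\infty\! e^{-p\mu_1x}\vartheta^k&=\frac{\kappa\mu_2}{2p^3\mu_1(\mu_1+\mu_2)^2}+O(p^{-4}),\\
\int^\infty\! e^{-p\mu_1x}\gamma^k\vartheta^\varphi&=-\frac{\kappa\gamma_0\mu_2}{p^3(\mu_1+\mu_2)^3}+O(p^{-4}).
\end{aligned}
\end{equation}

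Take $a=(d,0)$. Then $h$ is the exact axial wave with $V^h=e^{-p\mu_1x}d$ and $\Gamma^h=-\mu_1V^h$. Let
\[
F=\Phi^h\cdot(\theta^\varphi\times V^k+\theta^k\times V^\varphi)+V^h\cdot(\theta^\varphi\times\Phi^k+\theta^k\times\Phi^\varphi).
\]
We differentiate $F$ by means of \eqref{eq:comp}, use $p+\widetilde p+\ii\omega=0$, and compare with the polarization of \eqref{eq:explicit}. This gives the exact identity
\[
\beta(h;\varphi,k)=F'+p\mu_1e^{-p\mu_1x}\big\{(A-S)(\gamma^k\vartheta^\varphi+\gamma^\varphi\vartheta^k)+A\vartheta^\varphi\vartheta^k\big\}.
\]
Since $F(0)=0$, \eqref{eq:two} yields
\[
I^\sigma(a,b)=\frac{(A-S)\kappa\gamma_0}{2p^2}\,\frac{\mu_2(\mu_2-\mu_1)}{(\mu_1+\mu_2)^3}+O(p^{-3}).
\]
The leading term is odd under $\sigma\mapsto-\sigma$, so $\gamma_0=0$. Replacing $(d^2,d^3)$ by $(d^3,-d^2)$ treats the other direction. Thus $\Gamma=0$.

\step{Step 3: torque.}
Now $\varphi$ is a torsional wave: $\Psi^\varphi=\psi d$ and $W^\varphi=\varpi d$, where
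\[
\psi=\psi_0+O(x^2),\qquad \varpi(0)=0,\qquad \varpi'=\ii\omega\psi/B_1.
\]
Label the axes so that $B_3\ge B_2$. Keep $b=(d^2,0)$, and take $a=(0,d^2)$. Then $\theta^h=g\,d^2$, with $g=p^{-1}e^{-p\mu_1x}+O(p^{-2})$. The two shear stiffnesses are equal, so $\Gamma^h\times\Phi^k+\Gamma^k\times\Phi^h=0$. Hence \eqref{eq:explicit} gives
\[
\beta(\varphi;h,k)=-p\psi\,(g\vartheta^k)'-\ii\omega\psi\,g'\vartheta^k
+(B_3-B_2)\,\varpi\,\big\{g'(\vartheta^k)'-p\widetilde p\,\mu_1^2\,g\vartheta^k\big\}.
\]
After an integration by parts, the first term contributes $p\int^\infty\psi'g\vartheta^k=O(p^{-4})$. The expression in braces equals $(g'\vartheta^k)'+O(p^{-2})$. Integrating by parts again and using \eqref{eq:two}, we find
\begin{align*}
\cB^\sigma(a,b)&=-\ii\omega\psi_0\Big(1+\frac{B_3-B_2}{B_1}\Big)\int^\infty\! g'\vartheta^k+O(p^{-4})\\
&=\ii\omega\psi_0\Big(1+\frac{B_3-B_2}{B_1}\Big)\frac{\kappa\mu_2}{2p^3(\mu_1+\mu_2)^2}+O(p^{-4}).
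\end{align*}
The leading term is again odd under $\sigma\mapsto-\sigma$. So $\psi_0=0$, and $s=0$.
\end{proof}

\subsection{Sufficiency in Theorem \ref{th:main}}

\begin{proof}[Proof of \textup{(i)}$\Rightarrow$\textup{(ii)}]
By Proposition \ref{prop:crit}, it suffices to derive a contradiction from the existence of an inert hidden mode $\varphi$.

We first prove that every multiple node $n$ is silent, by induction on its distance to $n_0$. On a shortest path from $n_0$ to $n$, each node before $n$ is either a nearer multiple node or the controlled simple node $n_0$. These nodes are silent, so Lemma \ref{lem:iso} applies. We use its notation.

\step{Step 1: eigenmodes.}
We have $v^\varphi(n)=0$, either because $n=n_0$ or because $\varphi_j=0$. Changing the signs on one beam $i\ne j$ at a time in Lemma \ref{lem:iso} shows that $\cB_i^\sigma$ does not depend on $\sigma$. By Lemma \ref{lem:beam}, $\varphi_i=0$. So $n$ is silent. Since every beam has an end in $\cJ$, the induction gives $\varphi=0$, a contradiction.

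\step{Step 2: fast components of a limit mode.}
Take $b=(0,w)$ in \eqref{eq:node}. Then $V^k=\Phi^k=0$ on all beams of $\cI^n$, so the terms \eqref{eq:slow} vanish. In particular the beam $j$ contributes nothing. Each beam $i\ne j$ contributes only its term with $\lambda=\mu_{i,1}$.

Fix $i\ne j$ and change only the sign $\sigma^i_2$. In the surviving terms, this changes only the component $z$ of $h_i$, by $\pm2\Lambda_i^+(a_2+a_3)$. Write the velocity of $\pi_{\mu_{i,1}}\varphi_i$ as $(c\,d_i,\widetilde w)$, with $c\in\CC$ and $\widetilde w\perp d_i$. Subtracting the two identities gives, for $w\perp d_i$,
\[
\Lambda_i^+(a_2+a_3)\cdot\big(c\,w\times d_i,\ w\times\widetilde w\big)=0 .
\]
As $a$ and $w\perp d_i$ are arbitrary, $c=0$ and $\widetilde w=0$. This holds for both values of $\sigma^i_1$. So $\varphi_i$ has no fast component.

\step{Step 3: shear components of a limit mode.}
For $a=(0,W)$ and $b=(V,0)$, identity \eqref{eq:node} now reads
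\begin{equation}\label{eq:shear}
\sum_{i\in\cI^n}(W\cdot d_i)\ d_i\cdot\big(V\times\Phi_i^\varphi+\Phi_i^k\times V^\varphi(n)\big)=0 .
\end{equation}
If $n=n_0$, then $V^\varphi(n)=0$. Otherwise, Assumption \ref{as:gen}(a) provides a beam $i\in\cI^n$ which is not parallel to the beam $j$. Choose $W\perp d_j$ with $W\cdot d_i\ne0$, and change $\sigma_2^i$. This gives $d_i\cdot(V\times V^\varphi(n))=0$ for all $V$. By Step 2, $V^\varphi(n)\cdot d_i=0$. So $V^\varphi(n)=0$ in this case too.

Then \eqref{eq:shear} is the second condition in \eqref{eq:silent}, and $n$ is silent. This completes the induction.

\step{Step 4: the self-stress.}
The limit mode has no fast component on any beam. So at a multiple node $n$, the vector $W^\varphi(n)$ is parallel to every incident beam, and it is zero by Assumption \ref{as:gen}(a). Thus $v^\varphi=0$ on $\cJ$.

On the family $\alpha$, the matrix $\Theta_i$ has the form $\cos\theta+\ii c_{i,\alpha}\sin\theta\,P_i$ for some real $\theta$. Suppose that both ends of the beam $i$ lie in $\cJ$. Since both end velocities vanish, either the component of $\varphi_i$ in this family is zero or $\sin\theta=0$. Hence the shear forces at the two ends are equal up to sign, and so are the torques.

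Fix $e\in\R^3$, and consider for $n\in\cJ$ the two families of numbers
\[
\tau_i^n\,e\cdot\big(d_i\times\Phi_i^\varphi(n)\big)\qquad\text{and}\qquad \tau_i^n\,d_i\cdot\Psi_i^\varphi(n).
\]
The first satisfies the equilibrium equation of Definition \ref{def:stress} by \eqref{eq:silent}. The second satisfies it by the balance of moments, because $\Psi_i^\varphi$ is parallel to $d_i$. Their real and imaginary parts are therefore signed self-stresses, and they vanish by (i). So $\varphi=0$, a contradiction.
\end{proof}

\subsection{The A-shaped network}

\begin{proof}[Proof of Theorem \ref{th:A}]
Let $\varphi$ be an inert hidden mode. It vanishes on the beam $4$. Orient the beams $1$ and $3$ away from the node $2$. Then
\[
\varphi_1(0)=(0,\zeta),\qquad \varphi_3(0)=(0,-\zeta),\qquad\text{for some }\zeta=(\Phi,\Psi).
\]
It suffices to prove that $\zeta=0$. Indeed, $\varphi$ then vanishes on the beams $1$ and $3$, hence on the beam $2$, and hence on the beam $5$. This is a contradiction, and Proposition \ref{prop:crit} concludes.

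\step{Step 1: isolating the node $2$.}
Let $p$ be large and positive, and take all signs equal to $+$. The quantities $\xi_{i,\alpha}$ in the proof of Lemma \ref{lem:iso} are then exponentially small, and the total impedances are positive definite. So we can solve for $h$ and $k$ on the network without the beam $4$, with prescribed velocities $a$ and $b$ at the node $2$. All waves leaving the other nodes are exponentially small.

We continue $h$ and $k$ along the beam $4$ from the data imposed by the nodal conditions at the node $2$. This produces a response and a partner. Their coupling with $\varphi$ is $\cB_1^+(a,b)+\cB_3^+(a,b)$, up to an exponentially small error. An exponentially small element of $\cO$ is zero, so
\begin{equation}\label{eq:Asum}
\cB_1^++\cB_3^+=0 .
\end{equation}

\step{Step 2: limit modes.}
We use \eqref{eq:limlead}. For $a=(0,W)$ and $b=(V,0)$, the fast term vanishes, since each of its nontrivial triple products contains $d_i$ twice. By \eqref{eq:slow},
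\[
(W\cdot d_1)\det(d_1,V,\Phi)=(W\cdot d_3)\det(d_3,V,\Phi).
\]
The vectors $d_1$ and $d_3$ are independent, so $\Phi$ is parallel to both. Hence $\Phi=0$.

For $a=(U,0)$ and $b=(V,0)$, the terms \eqref{eq:slow} vanish. The fast terms give
\[
\sum_{i=1,3}\varrho_i(c_{i,1}-c_{i,2})\,(V\cdot d_i)\det(U,d_i,w_i)=0,
\]
where $w_i=\frac12c_{i,1}(\Upsilon_i^\varphi)_\perp$ is the angular velocity of $\pi_{1/c_{i,1}}\varphi_i$. So $w_1=w_3=0$. Then $\Psi$ is parallel to both $d_1$ and $d_3$, and $\Psi=0$.

\step{Step 3: eigenmodes.}
By \eqref{eq:I} and \eqref{eq:Asum}, $I_1^++I_3^+=0$. We apply \eqref{eq:lead1}, and \eqref{eq:lead2} with $w=U$. Their coefficients are positive because $c_1>c_2$. So for $Z=\Psi$ and for $Z=\Phi$, we obtain an identity
\[
(U\cdot d_1)\ U\cdot(G_1Z\times d_1)=(U\cdot d_3)\ U\cdot(G_3Z\times d_3)\quad\text{for all }U,
\]
where $G_i$ is real, symmetric and positive definite, with $d_i$ as an eigenvector. By unique factorization of polynomials, there is $c\in\CC$ such that
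\[
G_1Z\times d_1=c\,d_3,\qquad G_3Z\times d_3=c\,d_1 .
\]
Let $e=d_1\times d_3$. Then $G_1Z\in ce+\CC d_1$ and $G_3Z\in-ce+\CC d_3$. It follows that
\[
c\ e\cdot G_1^{-1}e=e\cdot Z=-c\ e\cdot G_3^{-1}e .
\]
By positivity, $c=0$. So $Z$ is parallel to both $d_1$ and $d_3$, and $Z=0$.
\end{proof}

\section{Obstructions to controllability}\label{sec:obs}

In Theorem \ref{th:main}, (ii) clearly implies (iii). It remains to show that (iii) implies (i). Two high-frequency waves can resonate with a torsional wave, so we do not treat the nonlinearity as a compact perturbation. We prove instead that its effect is summable along a lacunary sequence of frequencies.

\begin{proof}[Proof of \textup{(iii)}$\Rightarrow$\textup{(i)}]
Let $(\mathsf s_i^n)$ be a nonzero signed self-stress. We show that the reachable set from any initial state has empty interior.

\step{Step 1: trapped torsional waves.}
Orient each beam $i$ from a node $n\in\cJ$ to its other end $n'$, and choose an angle $\theta_i$ as follows.
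\begin{itemize}[leftmargin=*]
\item If $n'\in\cJ$, take $\theta_i\in\{0,\pi\}$ such that $\mathsf s_i^{n'}=-\mathsf s_i^n\cos\theta_i$.
\item If $n'$ is clamped, take $\theta_i=0$.
\item If $n'$ is a free uncontrolled simple node, take $\theta_i=\pi/2$.
\end{itemize}
By Assumption \ref{as:gen}(b) and Kronecker's theorem, there are $\omega_m\ge1$ such that
\[
\omega_{m+1}\ge2\omega_m,\qquad |e^{\ii\omega_m\ell_i/c_{i,3}}-e^{\ii\theta_i}|\le2^{-m}\quad\text{for all }i.
\]
Define $\varphi_m$ on the beam $i$ by $V=\Phi=0$ and
\[
\Psi=-\mathsf s_i^n\cos(\omega_mx/c_{i,3})\,d_i,\qquad
W=-\frac{\ii\,\mathsf s_i^n}{J_{i,1}c_{i,3}}\sin(\omega_mx/c_{i,3})\,d_i .
\]
Then $\partial_x\varphi_m+E\varphi_m=\ii\omega_mP\varphi_m$. Up to errors $O(2^{-m})$, the function $\varphi_m$ satisfies the nodal conditions with $q=0$ and has zero velocity on $\cJ$.

Let $y\in Y_T$ be any solution of \eqref{eq:net}. By \eqref{eq:green},
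\begin{equation}\label{eq:coef}
e^{\ii\omega_mT}\langle\varphi_m,y(T)\rangle-\langle\varphi_m,y(0)\rangle
=O(2^{-m})+\sum_i\iint e^{\ii\omega_mt}\,\Omega(\varphi_m,Py,y)\,dx\,dt,
\end{equation}
where the implied constant depends on $y$ and $T$.

\step{Step 2: the right-hand side is summable in $m$.}
The form $\Omega$ is alternating and the torsion eigenspaces are lines. So each integral in \eqref{eq:coef} is a fixed linear combination of terms
\[
\iint e^{\ii\omega_m(t+\lambda_0x)}\,u\,u'\,dx\,dt .
\]
Here $u$ and $u'$ are components of $\pi_\lambda y_i$ and $\pi_{\lambda'}y_i$, extended by zero to $\R^2$, and $\lambda_0,\lambda,\lambda'$ are distinct. In the coordinates $r=t+\lambda x$ and $r'=t+\lambda'x$, we have $t+\lambda_0x=-\kappa r-\kappa'r'$ for some nonzero $\kappa,\kappa'$. Up to a constant, the term equals
\begin{equation}\label{eq:conv}
\iint\widetilde u(\nu,\nu')\ \widetilde u'(\kappa\omega_m-\nu,\ \kappa'\omega_m-\nu')\,d\nu\,d\nu',
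\end{equation}
where the tilde denotes the Fourier transform in $(r,r')$.

For fixed $r$, the function $u(r,\cdot)$ is $H^1$ on an interval, zero outside it, and bounded by $\phi(r)$. The definition of $Y_T$ therefore gives $\|u(\cdot,\cdot+\varepsilon)-u\|_{L^2}^2\le C|\varepsilon|$. Averaging this bound over $0<\varepsilon<2/R$ and using Plancherel's formula yields
\[
\iint_{|\nu'|>R}|\widetilde u|^2\le \frac CR,\qquad\text{and likewise}\qquad \iint_{|\nu|>R}|\widetilde u'|^2\le\frac CR .
\]
So the part of \eqref{eq:conv} where $|\nu'|>|\kappa'|\omega_m/4$ or $|\kappa\omega_m-\nu|>|\kappa|\omega_m/4$ is $O(\omega_m^{-1/2})$.

Let $I_m=[3\omega_m/4,5\omega_m/4]$. The remaining part is at most
\[
\|\widetilde u\|_{L^2(\kappa I_m\times\R)}\ \|\widetilde u'\|_{L^2(\R\times\kappa'I_m)} .
\]
The intervals $I_m$ are disjoint, so these products are summable by the Cauchy--Schwarz inequality.

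\step{Step 3: conclusion.}
Consider two states that are reachable from the same initial state, possibly at different times. Let $y^1,y^2$ be their images under $\mathcal T$. By \eqref{eq:coef} and Step 2,
\begin{equation}\label{eq:l1}
\sum_m\Big|\,|\langle\varphi_m,y^1\rangle|-|\langle\varphi_m,y^2\rangle|\,\Big|<\infty .
\end{equation}
By Ingham's inequality \cite{Ingham}, exponentials whose real frequencies have gaps uniformly larger than $2\pi/\ell$ form a Riesz sequence in $L^2(0,\ell)$. So $(\langle\varphi_m,y^1\rangle)_m$ is square summable. Moreover, on a beam where $\mathsf s_i^n\ne0$, the functions $\sin(\omega_mx/c_{i,3})$ with $m$ large form a Riesz sequence.

We can therefore add a real function to the angular velocity of the first state so that, for all $m\ge m_0$, the coefficient $\langle\varphi_m,y^1\rangle$ changes by a number of modulus $2|\langle\varphi_m,y^1\rangle|+1/m$. The $L^2$ norm of this function can be made to tend to zero as $m_0\to\infty$. The modulus of each of these coefficients increases by at least $1/m$. By \eqref{eq:l1}, the perturbed state is not reachable. So no reachable state is an interior point of the reachable set.
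\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
The first claim follows from the classical trapping argument. By Dirichlet's theorem on simultaneous approximation, there are $\omega_m\to\infty$ such that $e^{\ii\omega_m\ell_iP_i}$ tends to the identity for all $i$. Orient the beams of a cycle consistently, and fix $\zeta\in\R^6\setminus\{0\}$. Let $\varphi_m=e^{x(\ii\omega_mP-E)}(0,\zeta)$ on the cycle and $\varphi_m=0$ elsewhere.

By \eqref{eq:strip}, the end values of $\varphi_m$ on the cycle tend to $(0,\zeta)$. By \eqref{eq:green}, linear solutions starting from rest therefore satisfy $|\langle\varphi_m,y(T)\rangle|\le o(1)\|q\|_{L^2}$. On the other hand, $\|\Pi\varphi_m\|$ is at least the norm of the velocity part of $\varphi_m$, which is bounded below. By the open mapping theorem, $L:L^2(0,T)\to X_0$ is not onto.

Suppose now that (ii) held with controls of size $o(\sqrt\delta)$. By \eqref{eq:duhamel} and Lemmas \ref{lem:wp} and \ref{lem:chart}, for some small $\delta$, every element of $X_0$ of norm $\delta$ would lie within $\delta/2$ of some $Lq$ with $\|q\|_{L^2}\le1$. Rescaling and iterating would show that $L$ is onto, a contradiction.
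\end{proof}

\section{Concluding remarks and outlook}\label{sec:conc}

Under Assumptions \ref{as:beam} and \ref{as:gen}, the local exact controllability of a frame is decided by the statics of the associated truss. The number of cycles plays no role by itself. We close with the limitations of this result.

\medskip

\noindent\textbf{Local nature of the results.}
The obstruction holds for data and controls of any size, but the positive results are local. The control time comes from a compactness argument, and we have no explicit bound for it. Our controls are in $L^2$, whereas those of \cite{LRW} are $C^1$. We have not addressed exact controllability in spaces of classical solutions, nor between distant configurations.

\medskip

\noindent\textbf{More general networks.}
Assumption \ref{as:gen}(c) fails when exactly two beams of the same material and cross section meet at a corner. Theorem \ref{th:A} shows that conditions (b) and (c) are not always needed. We do not know whether (i) implies (ii) without them on every network. Curved beams, variable coefficients and unequal shear stiffnesses are not covered. In the last case the two shear speeds become simple, and we expect trapped shear waves to enter the criterion together with the torsional ones.

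\begin{thebibliography}{99}

\bibitem{ADJL} K. Ammari, A. Duca, R. Joly and K. Le Balc'h, \emph{The graph geometric control condition}, arXiv:2503.18864 (2025).

\bibitem{Avakov} E. R. Avakov, \emph{Extremum conditions for smooth problems with equality-type constraints}, USSR Comput. Math. Math. Phys. 25 (1985), 24--32.

\bibitem{AE} S. Avdonin and J. Edward, \emph{Exact controllability for wave equation on general quantum graphs with non-smooth controls}, arXiv:2301.10269 (2023).

\bibitem{AEL} S. Avdonin, J. Edward and G. Leugering, \emph{Exact controllability for the wave equation on a graph with cycle and delta-prime vertex conditions}, arXiv:2210.03790 (2022).

\bibitem{CeCr} E. Cerpa and E. Cr\'epeau, \emph{Boundary controllability for the nonlinear Korteweg--de Vries equation on any critical domain}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009), 457--475.

\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, Math. Surveys Monogr. 136, Amer. Math. Soc., 2007.

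\bibitem{CoCr} J.-M. Coron and E. Cr\'epeau, \emph{Exact boundary controllability of a nonlinear KdV equation with critical lengths}, J. Eur. Math. Soc. 6 (2004), 367--398.

\bibitem{DZ} R. D\'ager and E. Zuazua, \emph{Wave Propagation, Observation and Control in 1-d Flexible Multi-structures}, Springer, 2006.

\bibitem{GK} S. W. Graham and G. Kolesnik, \emph{Van der Corput's Method of Exponential Sums}, Cambridge Univ. Press, 1991.

\bibitem{GLL} Q. Gu, G. Leugering and T. Li, \emph{Exact boundary controllability on a tree-like network of nonlinear planar Timoshenko beams}, Chin. Ann. Math. Ser. B 38 (2017), 711--740.

\bibitem{GHS} M. Gugat, M. Herty and V. Schleper, \emph{Flow control in gas networks: exact controllability to a given demand}, Math. Methods Appl. Sci. 34 (2011), 745--757.

\bibitem{Hodges} D. H. Hodges, \emph{Geometrically exact, intrinsic theory for dynamics of curved and twisted anisotropic beams}, AIAA J. 41 (2003), 1131--1137.

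\bibitem{Ingham} A. E. Ingham, \emph{Some trigonometrical inequalities with applications to the theory of series}, Math. Z. 41 (1936), 367--379.

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{LLS} J. E. Lagnese, G. Leugering and E. J. P. G. Schmidt, \emph{Modeling, Analysis and Control of Dynamic Elastic Multi-Link Structures}, Birkh\"auser, 1994.

\bibitem{LRW} G. Leugering, C. Rodriguez and Y. Wang, \emph{Nodal profile control for networks of geometrically exact beams}, J. Math. Pures Appl. 155 (2021), 111--139.

\bibitem{RTTT} K. Ramdani, T. Takahashi, G. Tenenbaum and M. Tucsnak, \emph{A spectral approach for the exact observability of infinite-dimensional systems with skew-adjoint generator}, J. Funct. Anal. 226 (2005), 193--229.

\bibitem{Reissner} E. Reissner, \emph{On finite deformations of space-curved beams}, Z. Angew. Math. Phys. 32 (1981), 734--744.

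\bibitem{R} C. Rodriguez, \emph{Networks of geometrically exact beams: well-posedness and stabilization}, Math. Control Relat. Fields, doi:10.3934/mcrf.2021002.

\bibitem{RL} C. Rodriguez and G. Leugering, \emph{Boundary feedback stabilization for the intrinsic geometrically exact beam model}, SIAM J. Control Optim. 58 (2020), 3533--3558.

\bibitem{Simo} J. C. Simo, \emph{A finite strain beam formulation. The three-dimensional dynamic problem. Part I}, Comput. Methods Appl. Mech. Engrg. 49 (1985), 55--70.

\bibitem{Thys} E. Thys, F. Boyer, Y. Chitour, P. Kokkonen, S. Marx and C. Moreau, \emph{Well-posedness of the Cosserat-Poincar\'e equation}, arXiv:2612.35307 (2026).

\bibitem{Zhang} C. Zhang, \emph{Internal control of systems of semilinear coupled 1-D wave equations}, arXiv:1705.01383 (2017).

\bibitem{ZLL} K. Zhuang, G. Leugering and T. Li, \emph{Exact boundary controllability of nodal profile for Saint-Venant system on a network with loops}, J. Math. Pures Appl. 129 (2019), 34--60.

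\end{thebibliography}

\end{document}
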